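# The Cost of Workload Shift in Selectivity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-driven selectivity models are trained on one workload and used on another. Wu, Xu, Marcus and Ives bounded the out-of-distribution (OOD) error of predictors induced by signed measures. Their bound assumes that the errors of the trained model do not cancel inside training queries. We remove this assumption and determine the cost of a shift that affects all $d$ columns of a table at once.

The cost is governed by the *imbalance* $t$ of the two workloads, which compares how many training predicates and how many test predicates reject a tuple. Suppose that changing any one predicate of a training query has polynomial cost. Then every signed measure of bounded variation that fits $(d/\epsilon)^{O(t\log(1/\epsilon))}$ training queries has OOD error $O(\epsilon)$. The predicates may be correlated, and the workloads need not have a bounded density ratio.

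For workloads with independent predicates we prove a converse. Every nondegenerate pair with large imbalance requires $\epsilon^{-\Omega(t)}$ queries, whatever the learner. This gives a necessary and sufficient condition for OOD generalization at quasi-polynomial cost. For a family in which test queries have $t$ times as many predicates as training queries, the sample complexity is $d^{\Theta(t\log(1/\epsilon))}$. Finally, bounded variation is essential: a bounded CDF model can have exponentially small training error and constant test error on the same workloads.

## 1 Introduction

A query-driven selectivity model learns from queries whose answers have been observed. The queries it later serves may filter other regions of the data, use other range widths, or contain more predicates. Neural estimators such as MSCN [6] can lose much of their accuracy under these changes [1].

Wu et al. [1] proposed that the remedy is structural: predictions should be induced by a signed measure. They supported this with two training methods and an OOD bound of the form $\mathrm{er}_P=O(\sqrt{\mathrm{er}_Q})$. Here $Q$ and $P$ are the training and test workloads, and $\mathrm{er}$ is mean squared error.

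**What the existing bound leaves open.** The bound needs bounded predictions, and it needs training queries to cover each tuple at least a constant fraction as often as test queries do. It also needs the error density of the trained model not to cancel inside a typical training range [1, Assumption 4.3]. This last condition involves the unknown data and the outcome of training. Moreover, cancellation is how a model can fit the training queries and still be wrong. So the basic question remains.

> **Question 1:** *Which properties of the two workloads alone make a signed measure generalize from one to the other?*

A second difficulty is dimension. If each column shifts by a constant factor, the density ratio of the workloads is typically exponential in $d$. Even a very large training set may then contain no typical test query.

> **Question 2:** *How many training queries are needed when all columns shift together?*

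**Overview of the results.** For a tuple $x$, let $U(x)$ and $V(x)$ be the expected numbers of predicates that reject $x$ in a training query and in a test query. Up to additive terms given in §3.3, the imbalance $t$ is the largest ratio between these two numbers.

> **Simplified Theorems 4.1, 5.1 and 5.3.** *Suppose that changing one predicate has polynomial cost. A predictor induced by a signed measure of bounded variation has test RMSE $O(\epsilon)$ once its training RMSE is below*
> $$(d/\epsilon)^{-O(t\log(1/\epsilon))}.$$
> *For every nondegenerate pair of workloads with independent predicates and large imbalance, all learners need $\epsilon^{-\Omega(t)}$ training queries. For some pairs they need $d^{\Omega(t\log(1/\epsilon))}$.*

For fixed imbalance and accuracy, the cost is therefore polynomial in the number of columns. For independent predicates, the logarithm of the cost is determined up to a factor $O(\log(d/\epsilon))$ for each such pair of workloads. The lower bounds hold even with exact labels.

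The upper bound rests on an extrapolation formula. The selectivity of a test query is close to a fixed linear combination of selectivities of *edited training queries*. Each differs from a random training query in only $O(t\log(1/\epsilon))$ predicates, however large $d$ is.

**Implications for model design.** The formula can be applied to any predictor, so a model that is not induced by a measure can be corrected without new labels (§4.3). For models that are induced by a measure, total variation must be controlled. Modeling a CDF and bounding the predictions is not enough (§5.3).

**Organization.** §2 reviews earlier work and §3 sets up the problem. §4 proves and applies the upper bound. §5 proves the lower bounds, and §6 lists open problems.

## 2 Prior Work

**Theory of selectivity learning.** Hu et al. [2] proved in-distribution learnability for predictors induced by probability measures. Agarwal et al. [3] studied how to fit such a measure. Wu et al. [1] extended learnability to signed measures and proved the OOD bound above. Zeighami and Shahabi [4] analyze changes in the data. Shen, Panigrahi and Roy [5] bound online regret for arbitrary query sequences, with every answer revealed after the prediction. In our setting the learner receives no labels from the test workload.

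**Transfer beyond density ratios.** Hanneke and Kpotufe [7] measure a shift by how errors within a hypothesis class transfer, and our transfer cost is a quantity of this kind. Kalavasis, Zadik and Zampetakis [8] prove transfer inequalities for low-degree polynomials. Adcock, Brugiapaglia and Wang [9] study extrapolation of high-dimensional holomorphic functions. Selectivity functions can have degree $d$ and need not be continuous in the query.

**Approximate inclusion–exclusion.** The probability of a conjunction of $k$ events is determined to within $\epsilon$ by its subconjunctions of size $O(\sqrt{k\log(1/\epsilon)})$ [10, 11, 12]. Degree–weight trade-offs for AND make this robust to errors [13, 14, 15], and their exponent has the same form as ours. Those results assume accuracy on all low-order marginals. We assume only average accuracy under a given workload, which may almost never produce a short query. The Chebyshev argument in §5.1 is the standard dual construction from this literature.

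**Analytic methods.** Extrapolation by complex analysis is used in population recovery [16, 17, 18] and in Littlewood-type problems [19]. Truncating a Taylor series along a complex path is central to Barvinok's method [20]. Our truncation weights are due to Babenko [21]. The new ingredient is the path in Lemma 4.3, which exchanges training predicates for test predicates while keeping every tuple's contribution bounded.

## 3 Preliminaries and Problem Setup

### 3.1 Range Queries and Signed Measures

Tuples lie in $X=X_1\times\dots\times X_d$, where each $X_i\subseteq\mathbb R$ is a Borel set. A query is a box $R=R_1\times\dots\times R_d$. Each *predicate* $R_i$ is an interval of $X_i$, and $R_i=X_i$ means that column $i$ is unqueried. A *workload* is a distribution on queries. It is a *product workload* if its predicates are independent.

Write $\phi_x(R)=\mathbf 1[x\in R]$. A finite signed measure $\nu$ on $X$ has variation $\|\nu\|=|\nu|(X)$ and induces the function
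$$S_\nu(R)=\nu(R)=\int\phi_x(R)\,d\nu(x).$$
A *database* is a probability measure $\mu$ on $X$. **We make no assumption on the data, and its columns may be arbitrarily correlated.**

Let $\|h\|_Q=(\mathbb E_{R\sim Q}h(R)^2)^{1/2}$. The RMSE of a predictor $\hat S$ under $Q$ is $\|\hat S-S_\mu\|_Q$. A learner receives $n$ independent queries from $Q$ with their exact selectivities. It *$\epsilon$-learns* if, for every database, its output has RMSE at most $\epsilon$ under $P$ with probability at least $2/3$.

Throughout, $0<\epsilon\le 1/2$ and $\ell=\ln(1/\epsilon)$.

### 3.2 Transfer Cost

For $\delta\ge0$, the **transfer cost** $\Gamma(\delta)=\Gamma_{Q\to P}(\delta)$ is the least $\Gamma\ge1$ such that
$$\|S_\nu\|_P\le\Gamma\,\|S_\nu\|_Q+\delta\,\|\nu\|\qquad\text{for every finite signed measure }\nu. \tag{1}$$
It is infinite if no such constant exists. Applied to $\nu=\hat\mu-\mu$, inequality (1) bounds OOD error by in-distribution error for all databases and all signed-measure predictors at once. The constant depends only on the workloads.

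### 3.3 Imbalance

Draw $R'\sim Q$ and $R\sim P$ independently. For a tuple $x$, define
$$u_i(x)=Q(x_i\notin R_i'\mid R'_1,\dots,R'_{i-1}),\qquad v_i(x)=P(x_i\notin R_i\mid R_1,\dots,R_{i-1}),$$
and let $U(x)=\sum_iu_i(x)$ and $V(x)=\sum_iv_i(x)$. For product workloads these are not random. They are the expected numbers of predicates that reject $x$.

The **imbalance** $t(\epsilon)$ is the least $t\ge1$ such that, for every $x$, almost surely
$$U(x)\le tV(x)+t\ell\qquad\text{and}\qquad V(x)\le tU(x)+t^2\ell. \tag{2}$$

The first inequality is a form of coverage: a tuple that matters at test time must not be hidden during training. The second says that a tuple rejected by many test predicates must also be rejected by some training predicates. It has no counterpart in [1], and §5.1 shows that it is necessary.

## 4 OOD Generalization with Many Columns

### 4.1 Main Result

We compare each workload with one-column reference workloads.

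**Assumption 4.1.** There are one-column workloads $Q_i,P_i$ and constants $\kappa\ge1$ and $\rho>0$ such that, for every $i$, almost surely
$$Q(R_i\in\cdot\mid R_j,\ j\ne i)\ge Q_i/\kappa,\qquad P(R_i\in\cdot\mid R_j,\ j<i)\le\kappa P_i,\qquad Q_i(\{X_i\})\ge\rho .$$

*Remark.* Product workloads satisfy the first two conditions with $\kappa=1$ and their own marginals, and for them we always make this choice. The third condition says that each column is sometimes unqueried. Values of $\kappa$ and $1/\rho$ that are polynomial in $d$ change only the constant in the exponent below.

Let $\Gamma_{\rm col}(\delta)=\max_i\Gamma_{Q_i\to P_i}(\delta)$ be the largest one-column transfer cost.

> **Theorem 4.1 (OOD Generalization Bound).** *Suppose Assumption 4.1 holds. Put $t=t(\epsilon)$ and*
> $$M=\lceil200\,t\ell\rceil,\qquad \eta=\frac{\epsilon}{12d\sqrt\kappa},\qquad K=\min\Big\{\Gamma_{\rm col}(0),\ \frac{2\,\Gamma_{\rm col}(\eta^2)}{\eta}\Big\},$$
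> *and suppose $K<\infty$. Let $\Lambda=(8d\kappa K/\sqrt\rho)^M$. There is a linear operator $W:L_2(Q)\to L_2(P)$ with $\|W\|\le\Lambda$ such that*
> $$\|WS_\nu-S_\nu\|_P\le\epsilon\|\nu\|\quad\text{for every finite signed measure }\nu .$$
> *In particular, $\Gamma(\epsilon)\le\Lambda$.*

We say that *changing one predicate has polynomial cost* when $\kappa$, $1/\rho$ and $K$ are polynomial in $d/\epsilon$. In that case $\Lambda=(d/\epsilon)^{O(t\ell)}$.

### 4.2 Proof of Theorem 4.1

Imagine editing each predicate of a training query. We keep it with weight $\alpha$, replace it by the test predicate with weight $\beta$, and drop it with weight $1-\alpha-\beta$. The point $(\alpha,\beta)=(1,0)$ gives the training query, and $(0,1)$ gives the test query.

We join these points by a complex path on which each tuple's contribution stays bounded after damping. A short Taylor expansion at the training end then approximates the value at the test end. Terms of order $j$ edit at most $j$ predicates.

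#### 4.2.1 One column

**Lemma 4.2.** *For each $i$ there is an operator $T_i:L_2(Q_i)\to L_2(P_i)$ with $\|T_i\|\le K$ and $\|T_i\phi_x-\phi_x\|_{P_i}\le3\eta$ for all $x\in X_i$.*

*Proof.* Suppose first that $K=\Gamma_{\rm col}(0)$. Then $S_\nu\mapsto S_\nu$ is a well-defined map of norm at most $K$ from a subspace of $L_2(Q_i)$ to $L_2(P_i)$. Extend it by continuity, and by zero on the orthogonal complement.

Otherwise let $\Gamma'=\Gamma_{\rm col}(\eta^2)$. For points $x_1<\dots<x_k$, an interval separates at most two consecutive pairs. Hence $\sum_j\|\phi_{x_{j+1}}-\phi_{x_j}\|_{P_i}^2\le2$. A maximal $\eta$-separated subset of $\{\phi_x\}$ therefore has at most $3/\eta^2$ elements. Let $(f_j)$ be an orthonormal basis of its span. Every $\phi_x$ is within $\eta$ of this span.

For each $j$ we have
$$|\langle S_\nu,f_j\rangle_{P_i}|\le\Gamma'\|S_\nu\|_{Q_i}+\eta^2\|\nu\|.$$
Give pairs $(h,\nu)$ the norm $\Gamma'\|h\|_{Q_i}+\eta^2\|\nu\|$, and extend this functional from the subspace $\{(S_\nu,\nu)\}$ by Hahn–Banach. We obtain $g_j\in L_2(Q_i)$ with $\|g_j\|_{Q_i}\le\Gamma'$ and
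$$|\langle\phi_x,f_j\rangle_{P_i}-\langle\phi_x,g_j\rangle_{Q_i}|\le\eta^2\quad\text{for all }x.$$
Set $T_ih=\sum_j\langle h,g_j\rangle_{Q_i}f_j$. Its kernel $\tau_i=\sum_jf_j\otimes g_j$ has $L_2(P_i\times Q_i)$ norm at most $\sqrt3\,\Gamma'/\eta$, which also bounds $\|T_i\|$. The error on $\phi_x$ is at most $\eta+\sqrt3\,\eta\le3\eta$. ∎

#### 4.2.2 A path between the workloads

**Lemma 4.3.** *Let $t\ge1$. There are $r\in(0,e^{-1/(50t)}]$ and functions $\alpha,\beta,g$, analytic near the closed unit disc and with real Taylor coefficients, such that:*

1. *$(\alpha,\beta)(0)=(1,0)$, $(\alpha,\beta)(r)=(0,1)$, and $g(r)\ge\sqrt\epsilon$.*
2. *$|\alpha|,|\beta|\le5/4$ and $|g|\le1$ on the disc.*
3. *At each point of the unit circle there are $p,q\in[0,1]$ with $|g|^2=e^{-\ell(tp+q)/2}$ and*
$$|1-\alpha\xi'-\beta\xi|^2\le1+\frac p{2t}(\xi-t\xi')+\frac q{2t}(\xi'-t\xi)\qquad\text{for all }\xi,\xi'\in\{0,1\}. \tag{3}$$

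*Proof.* Map the disc to the right half-plane by $\zeta=\frac1{10}\cdot\frac{1+z}{1-z}$, and put
$$\Phi=\frac1{1+\zeta},\qquad\Theta=\frac\zeta{t+\zeta},\qquad r=\frac{100t-1}{100t+1}\le e^{-1/(50t)}.$$
Both $\Phi$ and $\Theta$ are Möbius functions of $z$ with poles outside the closed disc. On the disc they have modulus at most $1$ and nonnegative real part.

The points $z=0$ and $z=r$ correspond to $\zeta=1/10$ and $\zeta=10t$. With $a=10/11$ and $b=1/(10t+1)$, the pair $(\Phi,\Theta)$ equals $(a,b)$ at $0$ and $(b,a)$ at $r$. Define
$$c_1=\frac a{a^2-b^2},\qquad c_2=\frac b{a^2-b^2},$$
$$\alpha=c_1\Phi-c_2\Theta,\qquad\beta=c_1\Theta-c_2\Phi,\qquad g=e^{-\ell(t\Phi+\Theta)/4}.$$
Since $a^2-b^2\ge9/11$, we have $1\le c_1\le10/9$ and $c_2\le1/(8t)$. Together with $tb+a\le2$, this proves the first two claims.

On the circle, $\zeta=\mathrm iy$ with $y$ real; the point $z=1$ follows by continuity. Put $p=1/(1+y^2)$ and $q=y^2/(t^2+y^2)$. Direct calculation gives
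$$\operatorname{Re}\Phi=|\Phi|^2=p,\qquad\operatorname{Re}\Theta=|\Theta|^2=q,\qquad\operatorname{Re}(\Phi\bar\Theta)=-(t-1)pq .$$
The formula for $|g|$ follows. We also get
$$\operatorname{Re}(\alpha\bar\beta)=-(c_1^2+c_2^2)(t-1)pq-c_1c_2(p+q)\le0$$
and
$$|\alpha|^2-2\operatorname{Re}\alpha=(c_1^2-2c_1)p+2c_1c_2(t-1)pq+(c_2^2+2c_2)q\le-\frac p2+\frac q{2t}.$$
The last step uses $c_1^2-2c_1\le-80/81$ and $2c_1c_2t\le5/18$. The same calculation gives $|\beta|^2-2\operatorname{Re}\beta\le-q/2+p/(2t)$. Substituting into
$$|1-\alpha\xi'-\beta\xi|^2=1+\xi'(|\alpha|^2-2\operatorname{Re}\alpha)+\xi(|\beta|^2-2\operatorname{Re}\beta)+2\xi\xi'\operatorname{Re}(\alpha\bar\beta)$$
proves (3). ∎

#### 4.2.3 The extrapolation operator

**Step 1: truncation.** Let $F$ be a Hilbert-space-valued function that is analytic near the closed disc. Write $gF=\sum_jF_jz^j$ and define
$$\mathcal L(F)=\frac1{g(r)}\sum_{j<M}(r^j-r^{2M-j})F_j .$$
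The Poisson kernel $\mathcal P_r(\theta)=\sum_{k\in\mathbb Z}r^{|k|}e^{\mathrm ik\theta}$ is nonnegative and has mean $1$. Comparing coefficients shows that
$$g(r)\big(F(r)-\mathcal L(F)\big)=\frac{r^M}{2\pi}\int_0^{2\pi}(gF)(e^{\mathrm i\theta})\,e^{-\mathrm iM\theta}\,\mathcal P_r(\theta)\,d\theta .$$
Since $r^M\le\epsilon^4$ and $g(r)\ge\sqrt\epsilon$,
$$\|F(r)-\mathcal L(F)\|\le\epsilon^{7/2}\max_{|z|=1}\|g(z)F(z)\|. \tag{4}$$

**Step 2: the coefficients.** Let $\gamma=1-\alpha-\beta$. For disjoint sets of columns $A$ (dropped) and $B$ (replaced), put
$$c_{A,B}=\mathcal L\big(\gamma^{|A|}\beta^{|B|}\alpha^{d-|A|-|B|}\big).$$
These real numbers do not depend on the workloads except through $t$. They vanish when $|A|+|B|\ge M$, because $\beta(0)=\gamma(0)=0$.

The Schwarz lemma gives $|\alpha-1|\le\frac94|z|$ and $|\beta|\le\frac54|z|$, and hence $|\gamma|\le\frac72|z|$. On the circle $|z|=1/(7d)$, the maxima of $|\alpha|,|\beta|,|\gamma|$ therefore sum to at most $1+1/d$. By Cauchy's estimate and the multinomial theorem,
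$$\sum_{A,B}|c_{A,B}|\le\epsilon^{-1/2}(1+1/d)^d\sum_{j<M}(7d)^j\le\epsilon^{-1/2}(7d)^M\le(8d)^M. \tag{5}$$

**Step 3: the operator and its norm.** Let $C=A\cup B$. For $h\in L_2(Q)$, define
$$h_{A,B}(R_B)=\mathbb E_{R'\sim Q}\,h(X_A,R_B,R'_{-C}),\qquad Wh=\sum_{A,B}c_{A,B}\Big(\bigotimes_{i\in B}T_i\Big)h_{A,B}.$$
The query $(X_A,R_B,R'_{-C})$ leaves $A$ unqueried, uses $R_B$ on $B$, and agrees with $R'$ elsewhere.

By Assumption 4.1, redrawing predicate $i$ from $Q_i$ increases the $Q$-expectation of a nonnegative function by a factor of at most $\kappa$. Apply this to $h^2$, once for each $i\in C$. Then $Q_i(\{X_i\})\ge\rho$ and Jensen's inequality give
$$\|h_{A,B}\|^2_{\otimes_BQ_i}\le\kappa^{|C|}\rho^{-|A|}\|h\|_Q^2 .$$
The tensor product of the $T_i$ has norm at most $K^{|B|}$. By successive conditioning, the $P$-marginal on $B$ is at most $\kappa^{|B|}\bigotimes_BP_i$. So the operator multiplying $c_{A,B}$ has norm at most $(\kappa K/\sqrt\rho)^{|C|}$. With (5), this gives $\|W\|\le\Lambda$.

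**Step 4: the error on one tuple.** Fix $x$, and draw $R'\sim Q$ and $R\sim P$ independently. Put
$$\xi_i'=\mathbf 1[x_i\notin R_i'],\qquad\xi_i=\mathbf 1[x_i\notin R_i],\qquad e_i=(T_i\phi_{x_i}-\phi_{x_i})(R_i).$$
Let $\mathcal F_i$ be generated by the first $i$ predicates of both queries, and let $\sigma=\epsilon/(4d)$. Then $\mathbb E[e_i^2\mid\mathcal F_{i-1}]\le9\kappa\eta^2=\sigma^2$.

Define the $L_2(Q\times P)$-valued analytic function $\Psi=\prod_i\psi_i$, where
$$\psi_i=\alpha(1-\xi_i')+\gamma+\beta(1-\xi_i+e_i)=1-\alpha\xi'_i-\beta\xi_i+\beta e_i .$$
Expanding the product shows that
$$W\phi_x=\mathbb E_{R'}\mathcal L(\Psi),\qquad\Psi(r)=\prod_i(1-\xi_i+e_i).$$

Fix a point of the unit circle. The right side of (3) is at most $2$, so
$$|\psi_i|^2\le|1-\alpha\xi_i'-\beta\xi_i|^2+4|e_i|+2e_i^2.$$
Hence $\mathbb E[|\psi_i|^2\mid\mathcal F_{i-1}]\le e^{\lambda_i}$, where
$$\lambda_i=\frac p{2t}\big(v_i(x)-tu_i(x)\big)+\frac q{2t}\big(u_i(x)-tv_i(x)\big)+6\sigma .$$
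Each $\lambda_i$ is $\mathcal F_{i-1}$-measurable, so $\mathbb E\big[|\Psi|^2e^{-\sum_i\lambda_i}\big]\le1$. By (2), almost surely
$$\sum_i\lambda_i\le\frac\ell2(tp+q)+\frac32\epsilon .$$
The factor $|g|^2$ cancels the first term exactly. Thus $\|g\Psi\|^2\le e^{3\epsilon/2}\le4$ on the circle.

Since $\Psi(r)$ does not depend on $R'$, inequality (4) and Jensen's inequality give
$$\|W\phi_x-\Psi(r)\|_P\le2\epsilon^{7/2}\le\epsilon/2.$$
Expanding $\Psi(r)$ and conditioning successively gives
$$\|\Psi(r)-\phi_x\|_P\le\sum_{B\ne\emptyset}\Big\|\prod_{i\in B}e_i\Big\|_P\le(1+\sigma)^d-1\le\epsilon/2 .$$
So $\|W\phi_x-\phi_x\|_P\le\epsilon$ for every $x$. Integrating against $\nu$ proves the theorem. ∎

### 4.3 Consequences for Learning

The first consequence concerns models trained with no knowledge of the test workload.

**Corollary 4.4.** *With probability at least $1-\delta$ over $n$ training queries, the following holds for every test workload $P$ with $\Gamma_{Q\to P}(\epsilon)<\infty$. Every signed measure $\hat\mu$ with $\|\hat\mu\|\le B$ and empirical RMSE $\hat e$ satisfies*
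$$\|S_{\hat\mu}-S_\mu\|_P\le\Gamma_{Q\to P}(\epsilon)\big(\hat e+(B+1)\sqrt\Delta\big)+(B+1)\epsilon,$$
*where $\Delta^2=32\big(2d\ln(2n+1)+\ln(8/\delta)\big)/n$.*

*Proof.* On $n$ queries, the values of one column produce at most $2n+1$ membership patterns. So the events $\{x,y\in R\}$ produce at most $(2n+1)^{2d}$ patterns.

The Vapnik–Chervonenkis inequality [22, Theorem 12.5] bounds the probability of a uniform deviation above $\Delta$ by $8e^{-n\Delta^2/32}$ times the number of patterns. This is at most $\delta$. For $\nu=\hat\mu-\mu$ we have $S_\nu(R)^2=\iint\mathbf 1[x,y\in R]\,d\nu(x)\,d\nu(y)$. Outside the bad event, therefore, $\|S_\nu\|_Q^2\le\hat e^2+\Delta\|\nu\|^2$. Now apply (1). ∎

So a number of queries polynomial in $d$, $\Gamma(\epsilon)$ and $1/\epsilon$ suffices for every bounded-variation model that fits them.

**Models that are not induced by a measure.** For any predictor $h\in L_2(Q)$, Theorem 4.1 gives
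$$\|Wh-S_\mu\|_P\le\Lambda\|h-S_\mu\|_Q+\epsilon .$$
The correction $W$ depends on the workloads but uses neither the data nor new labels.

**An explicit estimator.** For product workloads, take $K=2\Gamma_{\rm col}(\eta^2)/\eta$ and use the kernels $\tau_i$ from the proof of Lemma 4.2. Then $Wh(R)=\mathbb E_{R'\sim Q}\,w(R,R')h(R')$, where
$$w(R,R')=\mathcal L\Big(\prod_i\Big[\alpha+\gamma\,\frac{\mathbf 1[R_i'=X_i]}{Q_i(\{X_i\})}+\beta\,\tau_i(R_i,R_i')\Big]\Big).$$
By (5), $\|w\|_{P\times Q}\le\Lambda$. The estimator $\hat S(R)=\frac1n\sum_jw(R,R^{(j)})S_\mu(R^{(j)})$ has mean $WS_\mu$, so its expected squared test error is at most $\epsilon^2+\Lambda^2/n$. Given the one-column kernel values, each weight takes $O(dM^2)$ arithmetic operations, by multiplying truncated power series.

### 4.4 OOD Scenarios

We now consider the three kinds of shift named in [1]. A simple test for imbalance applies to each. Suppose that, for every column and value, all conditional rejection probabilities in the two workloads are within a factor $t$ of one another. Then $t(\epsilon)\le t$.

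**Center move.** If $P_i\le\lambda Q_i$, then $\Gamma_{\rm col}(0)\le\sqrt\lambda$. The joint density ratio can be $\lambda^d$, but Theorem 4.1 gives the cost $(2d\kappa\lambda/\rho)^{O(t\ell)}$.

**Granularity shift.** Let $X_i=[0,1]$. Let $Q_i$ leave the column unqueried with probability $1/2$. Otherwise it uses the window $(a-h,a]\cap X_i$, with a fixed width $h\le1$ and $a$ uniform on $[0,1]$. Let $P_i$ use intervals $(a,b]\cap X_i$ of arbitrary widths, where the law of each endpoint has density at most $D\ge1$ inside $[0,1]$.

Then $\Gamma_{\rm col}(0)\le9\sqrt D/h$. Indeed, the CDF $F$ of $\nu$ is a sum of at most $2/h$ translates of $a\mapsto\nu((a-h,a])$. So $\|F\|_{L_2[0,1]}\le(2\sqrt2/h)\|S_\nu\|_{Q_i}$. Outside $[0,1]$ we have $|F|\le|\nu(X_i)|\le\sqrt2\|S_\nu\|_{Q_i}$. The claim follows from $\nu((a,b])=F(b)-F(a)$. Thus all columns may move simultaneously to widths never seen in training.

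**Structure change.** Fix any conjunction of $d$ conditions on rows. These may be string predicates, user-defined functions, or foreign-key joins with filtered dimension tables. Map each row to the vector in $\{0,1\}^d$ that records which conditions it fails. This does not increase variation.

Let $Q$ keep each condition independently with probability $q\le1/2$, and let $P$ be concentrated on the full conjunction $R$. Then $t(\epsilon)\le1/q$, $K\le q^{-1/2}$ and $\rho\ge1/2$. Hence
$$|\nu(R)|\le(12d/\sqrt q)^{\lceil200\ell/q\rceil}\,\|S_\nu\|_Q+\epsilon\|\nu\| .$$
So average accuracy on random subqueries controls the error on the full query, including in star joins whose join graph grows.

## 5 Lower Bounds

### 5.1 A Converse for Product Workloads

Call $P$ *nondegenerate at level $\epsilon$* if there are tuples $o,o'$ with $P(o\in R,\ o'\notin R)\ge\epsilon$. Some such condition is needed. If it fails at level $\epsilon^2/2$, all databases agree to within test RMSE $\epsilon$ and there is nothing to learn.

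> **Theorem 5.1 (Necessity).** *There are universal constants $c,t_0>0$ with the following property. Let $Q,P$ be product workloads, and let $P$ be nondegenerate at level $\epsilon\le2^{-12}$.*
>
> *(a) $\Gamma(\epsilon)\ge\sqrt\epsilon\,\Gamma_{\rm col}(\sqrt\epsilon)$.*
>
> *(b) If $t=t(\epsilon)\ge t_0$, there are finitely supported databases $\mu,\mu'$ with*
> $$Q\big(\mu(R)\ne\mu'(R)\big)\le\epsilon^{ct},\qquad\|S_\mu-S_{\mu'}\|_P\ge4\epsilon .$$
> *Hence $\Gamma(\epsilon)\ge\epsilon^{1-ct/2}$, and $\epsilon$-learning requires more than $\epsilon^{-ct}/4$ queries.*

*Proof.* (a) Given a signed measure $\nu_i$ on $X_i$, extend it to $X$ by fixing the other coordinates to those of $o$. This preserves variation and does not increase the training norm. It multiplies the test norm by at least $\sqrt\epsilon$. Now apply (1).

(b) The two consequences follow from the existence of $\mu,\mu'$. The first is (1) with $\nu=\mu-\mu'$. For the second, $\epsilon^{-ct}/4$ queries receive identical labels from both databases with probability at least $3/4$. No predictor is $\epsilon$-accurate for both, so one of the two success probabilities is at most $5/8$.

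To construct the databases, let $m=240^2$, $t_0=2m$, $c=3/m$ and $s=t/2\ge m$. By minimality of $t$, condition (2) fails with $s$ in place of $t$.

**Case 1: some $x$ has $U(x)>sV(x)+s\ell$.** Let $G=\{i:u_i(x)>sv_i(x)\}$. Then $\sum_Gu_i(x)>s\ell$. Each term is at most $1$, so $G$ contains two disjoint sets whose $u(x)$-sums lie in $[s\ell/8,s\ell/4]$.

If a query accepts $o$ and rejects $o'$, a column that rejects $o'$ lies outside one of these two sets. So one of the sets, call it $I$, has the following property. With test probability at least $\epsilon/2$, the predicates outside $I$ accept $o$ and reject $o'$.

Let $\mu$ and $\mu'$ be the point masses at $(x_I,o_{-I})$ and $(x_I,o'_{-I})$. A training query distinguishes them with probability at most $\prod_I(1-u_i(x))\le\epsilon^{s/8}$. On $I$ we have $v_i(x)\le1/2$ and $\sum_Iv_i(x)\le\ell/4$, so $\prod_I(1-v_i(x))\ge\sqrt\epsilon$. The squared test distance is therefore at least $\epsilon^{3/2}/2\ge16\epsilon^2$.

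**Case 2: Case 1 does not occur.** Then some $x$ has $V(x)>sU(x)+s^2\ell$. Since $e^{-V(o)}\ge P(o\in R)\ge\epsilon$, we have $V(o)\le\ell$, and hence $U(o)\le2s\ell$.

Let $G=\{i:v_i(x)>su_i(x)\}$ and $L=s^2\ell/m\ge2\ell$. Since $\sum_Gv_i(x)>s^2\ell$, the set $G$ contains $m/2$ disjoint subsets whose $v(x)$-sums lie in $[L,2L]$. Let $I$ be one with the smallest $u(o)$-sum. Then
$$\sum_Iu_i(o)\le\frac{4s\ell}m,\qquad\sum_Iu_i(x)\le\frac{2L}s=\frac{2s\ell}m .$$
Let $N(R)$ count the predicates in $I$ that reject $x$ or $o$. Put $\lambda=6s\ell/m$ and $D=\lceil3\lambda\rceil\le20s\ell/m$. By independence,
$$Q(N>D)\le2^{-D}\,\mathbb E_Q2^N\le2^{-3\lambda}e^\lambda\le e^{-\lambda}=\epsilon^{ct}.$$

For $y\in[0,1]$, let $\mu_y$ be the law of the following tuple. Start from $o$, and replace each coordinate $i\in I$ by $x_i$ independently with probability $y$. Then $\mu_y(R)$ is a polynomial in $y$ of degree at most $N(R)$.

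Let $y_*=m/s^2$, and let $y_0,\dots,y_D$ be the Chebyshev extremal points of $[y_*,1]$. Lagrange interpolation gives weights $w_j$ with $f(0)=\sum_jw_jf(y_j)$ for every polynomial $f$ of degree at most $D$. The weights alternate in sign. So, writing $\mathsf T_D$ for the Chebyshev polynomial,
$$\sum_j|w_j|=\mathsf T_D\Big(\frac{1+y_*}{1-y_*}\Big)\le\Big(\frac{1+\sqrt{y_*}}{1-\sqrt{y_*}}\Big)^D\le e^{3D\sqrt{y_*}}\le\epsilon^{-1/4}.$$
Put $\nu=\delta_o-\sum_jw_j\mu_{y_j}$. It has total mass zero and variation at most $2\epsilon^{-1/4}$. Moreover, $\nu(R)=0$ whenever $N(R)\le D$.

Now condition a test query on $o\in R$. Its predicates remain independent, and predicate $i$ rejects $x_i$ with probability at least $v_i(x)-v_i(o)$. For $y\ge y_*$ this gives
$$\mathbb E_P[\mu_y(R)\mid o\in R]\le e^{-y(L-\ell)}\le e^{-y_*L/2}=\sqrt\epsilon .$$
Therefore $\mathbb E_P[\nu(R)\mid o\in R]\ge1-\epsilon^{1/4}\ge1/2$, and so $\|S_\nu\|_P\ge\sqrt\epsilon/2$.

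Take $\mu=2\nu^+/\|\nu\|$ and $\mu'=2\nu^-/\|\nu\|$. These databases agree whenever $N(R)\le D$. Their test distance is at least $\epsilon^{3/4}/2\ge4\epsilon$. ∎

Theorems 4.1 and 5.1 together answer Question 1 for product workloads.

**Corollary 5.2 (Characterization).** *Let $Q,P$ be product workloads with $Q_i(\{X_i\})\ge\rho>0$ for all $i$, and let $P$ be nondegenerate at level $\epsilon\le2^{-12}$. For universal constants $c',C>0$,*
$$\max\big\{c'\,t(\epsilon)\,\ell,\ \ln\Gamma_{\rm col}(\sqrt\epsilon)\big\}-C\ell\ \le\ \ln\Gamma(\epsilon)\ \le\ C\,t(\epsilon)\,\ell\,\ln\frac{d\,\Gamma_{\rm col}\big(\epsilon^2/(144d^2)\big)}{\rho\,\epsilon}.$$
*In particular, consider a family of such pairs with $\rho\ge1/(2d)$, each nondegenerate at level $1/(2d)$. Let $\epsilon$ range over $(0,2^{-12}/d]$. Then $\ln\Gamma(\epsilon)\le\ell^{O(1)}$ holds uniformly if and only if both $t(\epsilon)\le\ell^{O(1)}$ and $\ln\Gamma_{\rm col}(\epsilon)\le\ell^{O(1)}$ hold uniformly.*

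*Proof.* The upper bound is Theorem 4.1. The lower bound is Theorem 5.1, with the term $C\ell$ covering the case $t(\epsilon)<t_0$. For the last statement, apply the upper bound at $\epsilon$ and the lower bound at $\epsilon$ and $\epsilon^2$. ∎

### 5.2 The Exponent Is Tight

Corollary 5.2 leaves a logarithmic factor between the bounds. That factor cannot be removed from the upper bound.

Let $X=\{0,1\}^d$. Identify a set $A$ of columns with the query "$x_i=0$ for all $i\in A$". Let $\mathcal B_q$ include each column in $A$ independently with probability $q$.

> **Theorem 5.3 (Tight Sample Complexity).** *Let $t\ge2$ be an integer, $\epsilon\le\min\{e^{-24},t^{-2}\}$ and $d\ge(t\ell)^{100}$. For $Q=\mathcal B_{1/(2t)}$ and $P=\mathcal B_{1/2}$, both the transfer cost $\Gamma(\epsilon)$ and the sample complexity of $\epsilon$-learning are*
> $$d^{\,\Theta(t\log(1/\epsilon))}.$$

*Proof.* Here $V=tU$ and $P_i\le tQ_i$, and we may take $\rho=3/4$. The upper bounds follow from Theorem 4.1 and Corollary 4.4.

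**A function that is nearly invisible in training.** Let $q=1/(2t)$, $w_0=1-q$ and $k=\lfloor t\ell/48\rfloor\ge t\ell/96$. Put $w(A)=1-|A|/d$. For each $j\ge0$, the function $w^j$ is induced by a database: choose $j$ columns independently and uniformly, set them to $1$, and set the rest to $0$. Define
$$b(z)=\frac{w_0^2-z}{1-w_0^2z},\qquad f(A)=q\,b\big(w_0w(A)\big)^k .$$
Since $|b|\le1$ on the unit disc, the Taylor coefficients of $b^k$ have modulus at most $1$. So $f=S_\nu$ for a signed measure with $\|\nu\|\le q\sum_jw_0^j=1$.

We have $|b(w_0w)|\le|w-w_0|/q$. Integrating Hoeffding's inequality gives $\mathbb E_Q|w-w_0|^{2k}\le2\,k!/(2d)^k\le(k/d)^k$. Hence
$$\|f\|_Q\le(4t^2k/d)^{k/2}\le\delta:=d^{-k/4}.$$

Under $P$, we have $w\le1/2$ with probability at least $1/2$. In that case $z=w_0w$ satisfies $b(z)\ge3/16$ and
$$1-b(z)=\frac{(1-w_0^2)(1+z)}{1-w_0^2z}\le\frac3t .$$
These two bounds give $b(z)\ge e^{-12/t}$. So $f\ge q\,\epsilon^{1/4}\ge\epsilon^{3/4}/2\ge200\epsilon$ on this event, and $\|f\,\mathbf 1_{A\ne\emptyset}\|_P\ge100\epsilon$. By (1), $\Gamma(\epsilon)\ge\epsilon/\delta=d^{\Omega(t\ell)}$.

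**Hiding the function from exact labels.** Small values of $f$ could still be read from exact labels, so we randomize the database. Choose $N=3^J$ in $[\delta^{-1/2},3\delta^{-1/2})$. The assumption on $d$ gives $N\ge1/\epsilon$ and $2tJ\le d$.

Fix $J$ disjoint blocks of $2t$ columns each. Let $\sigma_j(A)=1$ if $A$ misses block $j$, and $\sigma_j(A)=0$ otherwise. Under $Q$ these bits are independent, with mean $(1-q)^{2t}\in[0.31,0.37]$. So two training queries have the same signature $\sigma$ with probability at most $0.573^J\le N^{-1/2}$.

Every product of the $\sigma_j$ equals $\phi_x$ for some tuple $x$. Expanding the indicator $\mathbf 1[\sigma(A)=a]$ shows that it is induced by a signed measure $\nu_a$ with $\|\nu_a\|\le2^{\#\{j:a_j=0\}}$. Thus $\sum_a\|\nu_a\|\le N$.

Draw independent $\theta_a$ uniformly from $[-1,1]$, and form the nonnegative measure
$$\frac14\big(|\nu|\pm\nu\big)+\frac1{4N}\sum_a\big(|\nu_a|+\theta_a\nu_a\big).$$
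Its mass is at most $1$. Put the remaining mass on the all-ones tuple, and call the result $\mu_{\pm,\theta}$. The empty query has label $1$. Every other query has label
$$h(A)\pm\frac{f(A)}4+\frac{\theta_{\sigma(A)}}{4N},$$
where $h$ depends on neither the sign nor $\theta$. Any two databases of opposite sign are at test distance at least $49\epsilon$, so an $\epsilon$-accurate predictor identifies the sign.

Suppose $n$ training queries have distinct signatures. Then the labels of the nonempty queries are independent and uniform on intervals of length $1/(2N)$. Changing the sign shifts the label of $A$ by $|f(A)|/2$. The total variation distance between the two laws of the training set is therefore at most
$$n^2N^{-1/2}+nN\delta\le4n^2\delta^{1/4}.$$
For $n\le\delta^{-1/8}/4$ this is at most $1/4$, and the sign can be identified with probability at most $5/8$. So $\epsilon$-learning requires $n>d^{k/32}/4=d^{\Omega(t\ell)}$. ∎

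*Remark.* These workloads satisfy the coverage condition of [1, Assumption 4.2] with constant $1$. Take $t=2$, $\epsilon=1/d$ and $d$ large. The databases $\mu_{+,0}$ and $\mu_{-,0}$ have training distance $d^{-\Omega(\log d)}$ and test distance at least $1/d$. So coverage implies no bound $\mathrm{er}_P\le\mathrm{poly}(d)\,\mathrm{er}_Q^{\,\theta}$ with a fixed $\theta>0$, even for probability measures.

### 5.3 Modeling CDFs Is Not Enough

NeuroCDF [1] predicts selectivities from a learned CDF, without an explicit constraint on variation. Bounded predictions cannot replace that constraint.

**Proposition 5.4.** *Let $Q=\mathcal B_{1/4}$ and $P=\mathcal B_{1/2}$. There is a signed measure $\nu$ on $\{0,1\}^d$ with $|\nu(R)|\le1$ for every box $R$, and*
$$\|S_\nu\|_Q\le e^{-d/256},\qquad\|S_\nu\|_P\ge1-e^{-d/128}.$$

*Proof.* Let $Z$ be a uniformly random set of columns, and put $F(A)=\Pr[|A\cap Z|\ge3d/16]$. By Möbius inversion there is a signed measure $\nu$ with $S_\nu(A)=F(A)$ for all $A$.

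The box that fixes the columns of $A$ to $0$ and those of a disjoint set $B$ to $1$ has measure
$$\mathbb E_Z\sum_{C\subseteq B}(-1)^{|C|}\,\mathbf 1\big[|(A\cup C)\cap Z|\ge3d/16\big].$$
The inner sum vanishes unless $B\subseteq Z$, which has probability $2^{-|B|}$. Its modulus is at most $2^{|B|}$. Hence $|\nu(R)|\le1$.

The count $|A\cap Z|$ is binomial, with mean $d/8$ under $Q$ and $d/4$ under $P$. Hoeffding's inequality gives $\mathbb E_QF^2\le\mathbb E_QF\le e^{-d/128}$ and $\mathbb E_PF\ge1-e^{-d/128}$. ∎

For any database $\mu$, the predictor $S_{\mu+\nu}$ comes from a CDF and is bounded by $2$. Its training error is exponentially small, yet its test RMSE is nearly $1$. On the same workloads, every bounded-variation predictor reaches any fixed test accuracy once its training error is below a suitable inverse polynomial in $d$.

## 6 Conclusions and Open Problems

For signed measures of bounded variation, a shift in all columns reduces to edits of $O(t\log(1/\epsilon))$ predicates. This replaces the no-cancellation assumption of [1] by conditions on the workloads alone. For product workloads, the imbalance and the one-column costs together decide whether OOD generalization is possible at quasi-polynomial cost.

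The results are asymptotic and we have not optimized the constants, so they do not yet give usable training-set sizes. Three further questions remain. First, the converse covers only product workloads, while the upper bound allows correlated predicates. Second, some finer statistic of the workloads should decide when the logarithmic factor in Corollary 5.2 is present. Third, our bounds concern absolute error, and we do not know whether a similar reduction to few predicates holds for Q-error.
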